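# Combining haplotypers at all scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several haplotyping methods disagree about an individual, their outputs can be merged into a consensus that minimizes the total distance to them. Kääriäinen, Landwehr, Lappalainen and Mielikäinen proposed the $k$-Hamming distances for this purpose. These range from switch distance to Hamming distance as the window length $k$ grows, and each $k$ defines its own consensus. We ask whether $k$ has to be chosen at all.

We show that, up to a constant factor, it does not. Given $l$ reconstructions of $n$ heterozygous markers, one can compute in time $O(l^2n\log n)$ a single reconstruction that is within an absolute constant of optimal for every $k$ at once. In contrast, voting with any one window length can lose a factor $\Omega(\sqrt n)$, and selecting the best input loses a factor $\Theta(\min\{l,\log n\})$ in the worst case. If an additive term of $lk^2\operatorname{polylog}n$ is allowed, the factor can be reduced to $2+\varepsilon$, and $2$ is best possible.

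## 1 Introduction

Many genetic analyses need to know which alleles of an individual lie on the same copy of a chromosome. A genotype does not contain this information, so it is estimated by a haplotyping method. Different methods make different mistakes, which suggests running several and merging the results. This approach was formalized in [KLLM07], and later experiments have confirmed that it reduces errors [ACR+21].

The harm done by a mistake depends on the length of the region being studied. Exchanging the two alleles at a single marker counts as two switch errors, but leaves a long region almost intact. One isolated switch error, on the other hand, can spoil half of every long region that contains it. The accuracy of a reconstruction therefore varies with the size of the windows in which it is examined [AZK+19]. The $k$-Hamming distance of [KLLM07] captures this by regarding each window of $k$ heterozygous markers as a possible gene.

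Genes do not have a common length, however, and a phased dataset is usually reused in many studies. One would like a consensus that remains good whichever window length turns out to matter. It is not obvious that one exists, since repairing the long-range phase may require switches that most of the inputs oppose.

This paper proves that such a consensus always exists and can be found quickly. We also show that neither combination rule of [KLLM07] provides one, and we determine the best approximation factor up to an additive term.

## 2 Haplotyper voting and selection

Fix an individual with $n\ge2$ heterozygous markers, numbered $1,\dots,n$. Homozygous markers are the same in all reconstructions and are discarded. A reconstruction is then a pair of complementary strings in $\{0,1\}^n$, and we represent it by either member.

We write $\oplus$ for addition modulo 2 and $|z|$ for the number of ones in $z$. A *switch* of $z$ is a position $t$ with $z[t]\ne z[t+1]$, and $\operatorname{sw}(z)$ is the number of switches. The all-zero string is $\mathbf 0$, and $e_t=0^t1^{n-t}$. An *interval* is a set of consecutive markers. Given $k\in\{2,\dots,n\}$, a *window* is an interval of length $k$.

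For an interval $I$, let $\mu(z,I)$ be the smaller of the number of zeros and the number of ones of $z$ in $I$. Put

$$D_k(z,I)=\sum_{\text{windows }W\subseteq I}\mu(z,W),\qquad D_k(z)=D_k(z,[1,n]).$$

The $k$-Hamming distance of [KLLM07] between $x$ and $y$ is $2D_k(x\oplus y)$, and we drop the factor 2. Thus $k=2$ gives the switch distance and $k=n$ gives half the Hamming distance between haplotype pairs.

Both $\mu$ and $D_k$ are invariant under complementation and subadditive under $\oplus$. Moreover, $D_k(z)=0$ only if $z$ is constant. The number of windows containing an interval $I=[s,t]$ with $|I|\le k$ is

$$N_k(I)=\min\{s,\ n+1-t,\ k+1-|I|,\ n-k+1\}.\tag{1}$$

A marker lies in at most $k$ windows, and $D_k(e_t)\le\sum_{a=1}^{k-1}\min\{a,k-a\}=\lfloor k^2/4\rfloor$. Subadditivity therefore gives

$$D_k(u\oplus v)\le k|u|+\tfrac{k^2}{4}\operatorname{sw}(v),\tag{2}$$

and the same bound holds within any interval.

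Let $y_1,\dots,y_l$ be the *inputs*, that is, the reconstructions returned by the haplotypers. Define

$$\operatorname{cost}_k(x)=\sum_{i=1}^lD_k(x\oplus y_i),\qquad \operatorname{opt}_k=\min_x\operatorname{cost}_k(x).$$

The Haplotyper Voting Problem (HVP) is to minimize $\operatorname{cost}_k$ over all strings. The Haplotyper Selection Problem (HSP) is to minimize it over the inputs. We exclude the trivial case in which all inputs describe the same pair, so $\operatorname{opt}_k>0$.

For all $x$ and $h$, the triangle inequality gives

$$\bigl|\operatorname{cost}_k(x)-l\,D_k(x\oplus h)\bigr|\le\operatorname{cost}_k(h).\tag{3}$$

Taking $h$ optimal and averaging over the inputs, we obtain

$$\frac1l\sum_{i=1}^l\operatorname{cost}_k(y_i)\le2\operatorname{opt}_k.\tag{4}$$

In particular, for each fixed $k$, selection is a 2-approximation to voting [KLLM07, Proposition 1].

## 3 Combining haplotypers at all scales

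The input that is good according to (4) may change with $k$. Our strategy is to find good inputs for a sparse sequence of scales, and to let each of them correct only the long-range errors of its predecessor.

Earlier algorithmic work treats one distance at a time. HVP for Hamming distance is the Gale–Berlekamp switching game on an $l\times n$ board. This game is NP-hard [RV08], and Karpinski and Schudy gave an approximation scheme for it [KS09]. There is a quasi-polynomial scheme for the related problem of gapless minimum error correction [GM18].

Simultaneous approximation has been studied in facility location, where the metric is fixed and the rule for aggregating distances varies; see [HJA22] and its references. In that setting the minimizer of the total distance is within a factor 3 for the sum of the $j$ largest distances, for every $j$. Here the metric itself varies, and Proposition 1 shows that no fixed window length can play such a role. We know of no previous simultaneous guarantee for the $k$-Hamming distances.

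Several of our tools are borrowed. The flip–switch distance below is a discrete version of Peetre's $K$-functional. Choosing geometrically separated scales and telescoping the corresponding decompositions are standard devices of interpolation theory [BL76, BK91]. Our blocks form a Whitney decomposition of $[1,n]$, and orienting local solutions by their agreement on overlaps is common in haplotype assembly, for example in [SVB19]. The proofs are self-contained apart from a Chernoff bound.

### 3.1 Problem definitions

**Problem 1 (Simultaneous haplotyper combination).** Given $y_1,\dots,y_l$, let

$$\rho_k(x)=\frac{\operatorname{cost}_k(x)}{\operatorname{opt}_k},\qquad\rho(x)=\max_{2\le k\le n}\rho_k(x).$$

- *Simultaneous voting:* find $x\in\{0,1\}^n$ with small $\rho(x)$.
- *Simultaneous selection:* find an input $y_i$ with small $\rho(y_i)$.

A string $x$ is also a $\rho(x)$-approximation to HVP for every nonnegative combination of $k$-Hamming distances. Hence a bound on $\rho(x)$ covers every distribution of gene lengths.

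For lower bounds we use the following consequence of (3):

$$\rho_k(x)\ge\frac{l\,D_k(x)}{\operatorname{cost}_k(\mathbf 0)}-1.\tag{5}$$

One might hope to solve Problem 1 by voting with a well-chosen intermediate window length. This fails for every choice.

**Proposition 1.** *Let $2\le k\le n$. There are instances on which HVP with window length $k$ has a unique optimal reconstruction $x$, and*

1. *$\rho_n(x)\ge3(\lfloor n/2\rfloor-k)/(2k)$, provided that $n\ge2k+2$;*
2. *$\rho_2(x)\ge\lfloor k/12\rfloor$, provided that $k\ge12$.*

*Thus the worst-case value of $\rho(x)$ is $\Omega(\sqrt n)$ for every choice of $k$.*

*Proof.* For the first claim, let $t=\lfloor n/2\rfloor$ and take the inputs $e_{t-k},e_t,e_{t+k}$. In each window $W$ at least two inputs are constant. If $y$ is the third, the cost of $x$ in $W$ is

$$2\mu(x,W)+\mu(x\oplus y,W)\ge\mu(x,W)+\mu(y,W).$$

The string $\mathbf 0$ has cost $\mu(y,W)$ there, so it represents the unique optimum. But $\operatorname{cost}_n(\mathbf 0)\ge3(t-k)$, whereas $\operatorname{cost}_n(e_t)\le2k$.

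For the second claim, let $s=\lfloor k/12\rfloor$ and $l=2s+1$. Take as inputs the string $\mathbf 0$, $s$ copies of $1^{2s}0^{n-2s}$, and for each $i=1,\dots,s$ the string with a single one at marker $2i$. Their marker-wise majority $w$ has ones exactly at $2,4,\dots,2s$.

Fix a window $W$ and a string $x$, complemented if necessary so that it has $a\le k/2$ ones in $W$. If $a\le4s$, then each $x\oplus y_i$ has at most $6s\le k/2$ ones in $W$. The cost in $W$ is then a sum of ordinary Hamming distances, and $w$ is its unique minimizer on $W$. If $a>4s$, then $\mu(x\oplus y_i,W)>2s\ge\mu(w\oplus y_i,W)$ for all $i$. Hence $w$ represents the unique optimum.

Since $D_2(w)=2s$ and $\operatorname{cost}_2(\mathbf 0)=3s$, inequality (5) gives $\rho_2(w)\ge(4s-1)/3\ge s$. ∎

### 3.2 Distance functions

To compare different window lengths, we express $D_k$ in terms of distances that depend on the scale in a simpler way.

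**Flip–switch distance.** A difference between two reconstructions can be explained partly by switches and partly by *flips*, which change single markers. This distinction is also made when phasing accuracy is evaluated [BB22]. We let the relative price of the two operations vary.

**Definition 1 (Flip–switch distance).** For $\lambda>0$ and an interval $I$, let

$$F_\lambda(z,I)=\min\bigl\{|u|+\lambda\operatorname{sw}(v):u,v\in\{0,1\}^I,\ u\oplus v=z\text{ on }I\bigr\}.$$

The flip–switch distance between $x$ and $y$ on $I$ is $F_\lambda(x\oplus y,I)$.

An optimal decomposition can be found in time $O(|I|)$ by dynamic programming, with the current bit of $v$ as the state. The function $F_\lambda$ is invariant under complementation and subadditive under $\oplus$. Restricting an optimal decomposition shows that $\sum_aF_\lambda(z,I_a)\le F_\lambda(z,I)$ for disjoint intervals $I_a\subseteq I$. Finally,

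$$F_\lambda\le F_{\lambda'}\le\frac{\lambda'}{\lambda}F_\lambda\qquad\text{for }\lambda\le\lambda'.\tag{6}$$

For a positive integer $\lambda$, cut an interval $U$ from the left into *cells* $C_1,\dots,C_q$ of length $\lambda$, the last possibly shorter. The *double cells* of $U$ are the intervals $I_a=C_a\cup C_{a+1}$ for $1\le a<q$. If $q=1$, the only double cell is $U$ itself.

**Proposition 2.** *$F_\lambda(z,U)\le2\sum_I\mu(z,I)$, where $I$ ranges over the double cells of $U$.*

*Proof.* If $q=1$, take $v$ constant. Otherwise let $\beta_a$ be a majority bit of $z$ in $I_a$, and let $M_a=\{t\in I_a:z[t]\ne\beta_a\}$, so that $|M_a|=\mu(z,I_a)$. Set $v=\beta_a$ on $C_a$ for $a<q$, and $v=\beta_{q-1}$ on $C_q$. Then $u=z\oplus v$ satisfies $|u|\le\sum_a|M_a|$.

Every switch of $v$ comes from an index $a\le q-2$ with $\beta_a\ne\beta_{a+1}$. For such an index,

$$\lambda=|M_a\cap C_{a+1}|+|M_{a+1}\cap C_{a+1}|.$$

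Summing gives $\lambda\operatorname{sw}(v)\le\sum_a|M_a|$. ∎

**$k$-Hamming distance.** Markers near the ends of the sequence lie in fewer windows than the others. To account for this we use blocks that grow towards the middle.

The *depth* of marker $t$ is $\min\{t,n+1-t\}$. Let $\Delta$ be the power of two with $3\Delta\le n+2<6\Delta$. Partition $[1,n]$ into the *central block* $[\Delta,n+1-\Delta]$, the blocks $[\delta,2\delta-1]$ for the powers of two $1\le\delta<\Delta$, and the mirror images of the latter. Let $\delta_B$ be the least depth in a block $B$. All depths in $B$ are at most $3\delta_B$.

Each non-central block $B$ has a neighbor $B'$ on the side of the center, with $\delta_{B'}=2\delta_B$. The *overlap* $O_B$ consists of the $\delta_B$ markers of $B'$ nearest to $B$. Put $U_B=B\cup O_B$, and put $U_B=B$ for the central block. The central block has at least $\Delta$ markers, so the overlaps are pairwise disjoint. Consequently each marker belongs to at most two of the intervals $U_B$.

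These intervals do not depend on $k$. Given $k$, let $\kappa$ be the power of two with $3\kappa\le k+1<6\kappa$, and define

$$\lambda_B=\min\{\delta_B,\kappa\},\qquad\omega_B=\min\{\delta_B,\kappa,n-k+1\},$$

$$G_k(z)=\sum_B\omega_BF_{\lambda_B}(z,U_B).$$

The next two propositions show that $G_k$ and $D_k$ agree up to constant factors.

**Proposition 3.** *For every string $z$ and every $k$,*

1. *$G_k(z)\le8D_k(z)$;*
2. *$\kappa F_\kappa(z,[1,n])\le4(D_k(z)+k^2)$.*

*Proof.* Cut each $U_B$ into cells of length $\lambda_B$. A double cell $I$ of $U_B$ has length at most $2\kappa$, and its markers have depth at least $\delta_B$. Hence $N_k(I)\ge\omega_B$ by (1).

Each marker belongs to at most four double cells in total. If $I$ lies in a window $W$, then $\mu(z,I)$ is at most the number of markers of $I$ that differ from a fixed majority bit of $W$. Thus $\sum_{I\subseteq W}\mu(z,I)\le4\mu(z,W)$. By Proposition 2,

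$$G_k(z)\le2\sum_IN_k(I)\mu(z,I)=2\sum_W\sum_{I\subseteq W}\mu(z,I)\le8D_k(z).$$

For the second claim, note that $\kappa\le k/2$. If $n-k+1<\kappa$, then $F_\kappa(z,[1,n])\le n/2\le k$ and the claim follows. Otherwise cut $[1,n]$ into cells of length $\kappa$. Every double cell other than the first and the last two has $N_k(I)\ge\kappa$, and the exceptions have $\mu(z,I)\le\kappa$. Each marker now lies in at most two double cells, so the same count gives

$$\kappa F_\kappa(z,[1,n])\le2\bigl(2D_k(z)+3\kappa^2\bigr)\le4\bigl(D_k(z)+k^2\bigr).\qquad∎$$

We prove the reverse inequality in a stronger form, which allows a different string on each $U_B$.

**Proposition 4.** *Let $z_B\in\{0,1\}^{U_B}$ be given for each block $B$. Suppose that $z_B$ and $z_{B'}$ agree on at least half of $O_B$ for every non-central $B$. Let $z$ be the string that equals $z_B$ on each block $B$. Then, for every $k$,*

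$$D_k(z)\le42\sum_B\omega_BF_{\lambda_B}(z_B,U_B).$$

*In particular, $D_k\le42G_k$.*

*Proof.* Take optimal decompositions $z_B=u_B\oplus v_B$. Let $u$ and $v$ equal $u_B$ and $v_B$ on each block $B$, so that $z=u\oplus v$. By subadditivity it suffices to pay separately for each one of $u$ and each switch of $v$.

By (1), a marker of $B$ lies in at most $6\omega_B$ windows. A one of $u$ in $B$ therefore costs at most $6\omega_B$. Suppose that $t$ or $t+1$ lies in $B$. A switch at $t$ affects at most $6\omega_B$ windows, and contributes at most $\min\{k/2,t,n-t\}\le3\lambda_B$ to each. It therefore costs at most $18\omega_B\lambda_B$. We charge the ones and switches inside $B$ to the corresponding ones of $u_B$ and switches of $v_B$.

It remains to pay $18\omega_B\lambda_B$ whenever $v$ has a switch at the boundary between a non-central block $B$ and $B'$. We use the first of the following cases that applies.

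- If $v_B$ has a switch at this boundary or inside $O_B$, we charge that switch.
- If $v_{B'}$ has a switch inside $O_B$, we charge that switch.
- Otherwise $v_B$ and $v_{B'}$ are constant and opposite on $O_B$. At each marker of $O_B$ where $z_B$ and $z_{B'}$ agree, exactly one of $u_B$ and $u_{B'}$ has a one. There are at least $\delta_B/2\ge\lambda_B/2$ such markers, so it suffices to charge $36\omega_B$ to each of these ones.

Since the overlaps are disjoint, nothing is charged for two boundaries. Also $\omega_B\le\omega_{B'}$ and $\lambda_B\le\lambda_{B'}$. Hence, for every block $B$, each one of $u_B$ receives at most $42\omega_B$ in total, and each switch of $v_B$ receives at most $36\omega_B\lambda_B$. This proves the bound. The last claim follows by letting all $z_B$ be restrictions of the same string. ∎

### 3.3 Algorithms and complexity

We first settle simultaneous selection, and then give the algorithms for simultaneous voting. Throughout, $\Lambda$ denotes the set of powers of two in $[1,n]$.

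**Selection.** For one window length, selection loses at most a factor 2. For all lengths together its loss is unbounded.

**Proposition 5.** *For $l,n\ge2$, the worst-case value of $\min_i\rho(y_i)$ is $\Theta(\min\{l,\log n\})$.*

*Proof.* By (3), every input has $\rho(y_i)\le l+1$. For the logarithmic bound, group the window lengths by the pair $(\kappa,\lfloor\log_2(n-k+1)\rfloor)$. Both coordinates are monotone in $k$, so there are $O(\log n)$ groups. Within a group each $\lambda_B$ is fixed and each $\omega_B$ varies by a factor at most 2. By Propositions 3 and 4, $D_k(z)$ varies within a group by at most an absolute constant factor, and hence so does $\rho_k(x)$.

Choose one $k$ from each group. By (4), the sum of $\rho_k(y_i)$ over the chosen values has average $O(\log n)$ over $i$. Some input therefore has $\rho(y_i)=O(\log n)$.

For the lower bound let $g=\min\{l,\lfloor\log_4(n/5)\rfloor\}$. Since $\rho\ge1$, we may assume $g\ge2$. For $a=1,\dots,g$, let $w_a$ consist of $2^{g-a}$ repetitions of the word $0^{2\cdot4^a}1^{4^a}$, followed by zeros. There are at least $2\cdot4^g$ trailing zeros. Use each $w_a$ as an input $\lfloor l/g\rfloor$ or $\lceil l/g\rceil$ times.

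Fix $a$, and put $k=2\cdot4^a$ and $A=k2^{g+a}$. Every window contains at most $k/2$ ones of $w_a$, and each of its $2^{g+a}$ ones lies in exactly $k$ windows. Thus $D_k(w_a)=A$. By (2),

$$D_k(w_b)\le\begin{cases}k2^{g+b}=2^{b-a}A&\text{if }b\le a,\\[2pt] \frac{k^2}4\,2^{g-b+1}=2^{a-b}A&\text{if }b>a.\end{cases}$$

Hence $\operatorname{cost}_k(\mathbf 0)\le3\lceil l/g\rceil A\le6lA/g$. Now (5) gives $\rho(w_a)\ge g/6-1$ for every $a$. ∎

**Voting for all flip–switch distances.** For numbers $a_1,\dots,a_l$, let $\operatorname{med}_ia_i$ denote the $(\lfloor l/2\rfloor+1)$-th smallest. A *majority* is a set of more than $l/2$ inputs. Any two majorities intersect.

**Proposition 6.** *For any interval $U$, one can compute in time $O(l^2|U|\log n)$ a string $x\in\{0,1\}^U$ such that, for all $\lambda\in\Lambda$ and all strings $h$,*

$$F_\lambda(x\oplus h,U)\le29\operatorname{med}_iF_\lambda(y_i\oplus h,U).$$

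*Proof.* We restrict all strings to $U$ and omit $U$ from the notation. For each $\lambda\in\Lambda$ compute

$$r(\lambda)=\min_i\operatorname{med}_jF_\lambda(y_i\oplus y_j),$$

together with an input $c(\lambda)$ that attains the minimum. This step dominates the running time. By (6), $r(\lambda)$ is nondecreasing and $r(\lambda)/\lambda$ is nonincreasing.

If $r$ vanishes, then a majority of the inputs describe the same pair. Since majorities intersect, this pair satisfies the claim with constant 1. So assume that $r$ is positive.

*Choosing the scales.* Start with $\pi_1=1$. Given $\pi_j$, let $\lambda_j$ be the largest $\lambda\in\Lambda$ with $r(\lambda)\le2r(\pi_j)$, and put

$$r_j=r(\lambda_j),\qquad s_j=r_j/\lambda_j,\qquad c_j=c(\lambda_j).$$

Let $\pi_{j+1}$ be the smallest $\lambda\in\Lambda$ with $r(\lambda)/\lambda<s_j/2$. If there is none, stop with $J=j$ and $\pi_{J+1}=\infty$.

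By monotonicity, $\pi_j\le\lambda_j<\pi_{j+1}$. For $j<J$ it follows that

$$r(\pi_{j+1})>2r(\pi_j)\ge r_j,\qquad s_{j+1}<s_j/2.$$

If $\lambda\in\Lambda$ satisfies $\pi_j\le\lambda<\pi_{j+1}$, then $r(\pi_j)\le r(\lambda)$ and $s_j\le2r(\lambda)/\lambda$. Summing the two geometric series gives

$$\max\Bigl\{r_j,\ \sum_{i<j}r_i,\ \lambda s_j,\ \lambda\sum_{i>j}s_i\Bigr\}\le2r(\lambda).\tag{7}$$

*Constructing the output.* Let $M_j$ be the set of inputs $y$ with $F_{\lambda_j}(c_j\oplus y)\le r_j$. It is a majority, and each of its members differs from $c_j$ by at most $r_j$ flips and $s_j$ switches. For $j<J$ choose $y\in M_j\cap M_{j+1}$. Adding the decompositions of $c_j\oplus y$ and $y\oplus c_{j+1}$ gives

$$c_j\oplus c_{j+1}=u_j\oplus v_j,\qquad|u_j|\le r_j+r_{j+1},\qquad\operatorname{sw}(v_j)\le s_j+s_{j+1}.$$

The algorithm applies all of these switches to $c_1$ and none of the flips:

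$$x=c_1\oplus v_1\oplus\dots\oplus v_{J-1}.$$

*Bounding the error.* Fix $h$ and $\lambda$, and choose $j$ with $\pi_j\le\lambda<\pi_{j+1}$. Telescoping gives

$$x\oplus c_j=(u_1\oplus\dots\oplus u_{j-1})\oplus(v_j\oplus\dots\oplus v_{J-1}).$$

Therefore, by (7),

$$F_\lambda(x\oplus c_j)\le r_j+2\sum_{i<j}r_i+\lambda s_j+2\lambda\sum_{i>j}s_i\le12r(\lambda).$$

Let $E=\operatorname{med}_iF_\lambda(y_i\oplus h)$. The inputs within distance $E$ of $h$ form a majority of diameter at most $2E$, so $r(\lambda)\le2E$. Some member $y$ of this majority belongs to $M_j$. By (6) and (7),

$$F_\lambda(c_j\oplus y)\le\max\{r_j,\lambda s_j\}\le2r(\lambda).$$

The triangle inequality now yields $F_\lambda(x\oplus h)\le14r(\lambda)+E\le29E$. ∎

**Voting for all $k$-Hamming distances.** The full algorithm has three steps.

1. Apply Proposition 6 to each interval $U_B$, obtaining a string $x_B$.
2. Moving outwards from the center, complement $x_B$ if necessary so that it agrees with $x_{B'}$ on at least half of $O_B$.
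3. Return the string $x$ that equals $x_B$ on each block $B$.

The following is our main result.

**Proposition 7.** *The algorithm runs in time $O(l^2n\log n)$. Let $C=9744$. For every $k\in\{2,\dots,n\}$, every reconstruction $h$, and every $S\subseteq\{1,\dots,l\}$ with $|S|>l/2$, its output satisfies*

$$D_k(x\oplus h)\le\frac{C}{|S|-\lfloor l/2\rfloor}\sum_{i\in S}D_k(y_i\oplus h).\tag{8}$$

*In particular, $\rho(x)\le2C+1$.*

*Proof.* The intervals $U_B$ have total length at most $2n$, which gives the running time.

Put $d=|S|-\lfloor l/2\rfloor$. Among any $l$ nonnegative numbers $a_i$, at most $\lfloor l/2\rfloor$ are smaller than $\operatorname{med}_ia_i$. Hence $\operatorname{med}_ia_i\le\frac1d\sum_{i\in S}a_i$.

Complementing $x_B$ does not affect the guarantee of Proposition 6. After step 2, the strings $z_B=x_B\oplus h$ satisfy the hypothesis of Proposition 4. Applying Propositions 4, 6 and 3 in turn,

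$$\begin{aligned}
D_k(x\oplus h)&\le42\sum_B\omega_BF_{\lambda_B}(x_B\oplus h,U_B)\\
&\le\frac{42\cdot29}{d}\sum_{i\in S}G_k(y_i\oplus h)\\
&\le\frac{42\cdot29\cdot8}{d}\sum_{i\in S}D_k(y_i\oplus h).
\end{aligned}$$

This is (8). Finally, let $S=\{1,\dots,l\}$ and let $h$ be optimal for $k$. Then $l\,D_k(x\oplus h)\le2C\operatorname{opt}_k$, and (3) gives $\rho_k(x)\le2C+1$. ∎

Inequality (8) also applies when $h$ is the unknown true haplotype pair. If two thirds of the haplotypers have error at most $E$ for window length $k$, then $x$ has error at most $4CE$ for that length, whatever the others return. The accurate haplotypers may be different for each $k$, and the algorithm need not know which they are.

**Approaching the factor 2.** A much smaller factor is possible if we allow an additive term. The natural unit for it is $lk^2$, since one additional switch changes $\operatorname{cost}_k$ by at most $lk^2/4$.

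**Proposition 8.** *Let $0<\varepsilon\le1$. A randomized polynomial-time algorithm returns, with probability at least $1-1/n$, a string $x$ such that*

$$\operatorname{cost}_k(x)\le(2+\varepsilon)\operatorname{opt}_k+O(\varepsilon^{-3}lk^2\log^2n)$$

*for all $k\in\{2,\dots,n\}$ simultaneously.*

*Proof.* We cut the sequence into pieces that carry little disagreement at any scale, and copy each piece from a random input.

Put $\gamma=\varepsilon/5$ and $\eta=\gamma^3/(216\ln n)$. For $\lambda\in\Lambda$ and an interval $I$, define

$$P_\lambda(i,I)=\sum_jF_\lambda(y_i\oplus y_j,I),\qquad\Phi_\lambda=\frac1l\sum_iP_\lambda(i,[1,n])>0,$$

$$L(i,I)=\sum_{\lambda\in\Lambda}\frac{P_\lambda(i,I)}{\Phi_\lambda},\qquad L(I)=\frac1l\sum_iL(i,I).$$

The value $L(I)$ is zero when $I$ is a single marker, and its sum over disjoint intervals is at most $|\Lambda|$.

Cut $[1,n]$ from left to right into pieces $I_1,\dots,I_p$, each as long as possible subject to $L(I_a)\le\eta$. For $a<p$, extending $I_a$ by the next marker raises $L$ above $\eta$. The extended pieces with odd $a$ are disjoint, and so are those with even $a$. Hence

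$$p\le1+2|\Lambda|/\eta=O(\varepsilon^{-3}\log^2n).$$

Independently for each piece, choose $i_a$ uniformly among the indices $i$ with $L(i,I_a)\le\eta/\gamma$. By Markov's inequality there are at least $(1-\gamma)l$ such indices. Let $x$ equal $y_{i_a}$ on $I_a$.

Fix $k$, and put $T=2\operatorname{opt}_k+lk^2$. The cost of the windows inside $I_a$ is

$$X_a=\sum_jD_k(y_{i_a}\oplus y_j,I_a).$$

By (4), $\mathbb E\sum_aX_a\le T/(1-\gamma)$. By (4) and the second part of Proposition 3, $\kappa\Phi_\kappa\le4T$. Since $k<6\kappa$, inequality (2) gives

$$X_a\le9\kappa P_\kappa(i_a,I_a)\le9\kappa\Phi_\kappa\,\eta/\gamma\le36T\eta/\gamma.$$

We use the following Chernoff bound: if independent variables take values in $[0,b]$ and their sum has mean at most $M$, then for $0<\gamma\le1$ the sum exceeds $(1+\gamma)M$ with probability at most $\exp(-\gamma^2M/(3b))$. It gives

$$\Pr\Bigl[\sum_aX_a>\frac{1+\gamma}{1-\gamma}T\Bigr]\le\exp\Bigl(-\frac{\gamma^3}{108\eta}\Bigr)=n^{-2}.$$

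Here $(1+\gamma)/(1-\gamma)\le1+\varepsilon/2$. Fewer than $pk$ windows cross a boundary between pieces, and each costs at most $lk/2$. A union bound over $k$ completes the proof. ∎

## 4 Worst-case instances

We now give limits that apply to all reconstructions, however they are computed. Two window lengths suffice for each of them. In both constructions no two inputs have a switch at the same position. Since switch distance is additive over positions, this implies

$$\operatorname{cost}_2(x)\ge\operatorname{cost}_2(\mathbf 0)+(l-2)\operatorname{sw}(x).\tag{9}$$

The first construction shows that the additive term in Proposition 8 cannot simply be removed.

**Proposition 9.** *For every $\alpha<1+\sqrt2$ there is an instance on which every reconstruction $x$ has $\max\{\rho_2(x),\rho_n(x)\}>\alpha$.*

*Proof.* Fix $l\ge3$ and $1\le a<l$, and let $t=\lfloor n/2\rfloor$. Take the inputs $e_{t+1},\dots,e_{t+a}$ together with $l-a$ copies of $\mathbf 0$. By (9), every non-constant $x$ has $\rho_2(x)\ge1+(l-2)/a$.

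As $n\to\infty$,

$$\operatorname{cost}_n(\mathbf 0)=an/2+O(1),\qquad\operatorname{cost}_n(e_t)=(l-a)n/2+O(1).$$

A constant $x$ therefore has $\rho_n(x)\ge a/(l-a)-o(1)$. When $l\to\infty$ with $a/l\to1/\sqrt2$, both $1+(l-2)/a$ and $a/(l-a)$ tend to $1+\sqrt2$. ∎

The same number arises from balancing two objectives in [HJA22]. The second construction shows that the factor 2 in Proposition 8 is optimal, even if the additive term is enlarged to $o(n)\,lk^2$.

**Proposition 10.** *For every $1\le\alpha<2$ there are constants $l$, $K$ and $c>0$, and instances with $l$ inputs and arbitrarily large $n$, on which every reconstruction $x$ satisfies*

$$\operatorname{cost}_k(x)\ge\alpha\operatorname{opt}_k+cn$$

*for $k=2$ or for $k=K$.*

*Proof.* Take an integer $l\ge4/(2-\alpha)$ and put $K=16l^2$. Let the markers form $R$ segments of length $2K+l$. Input $y_i$ starts with 0, has a switch after the $(K+i)$-th marker of every segment, and has no other switches.

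We have $\operatorname{opt}_2\le\operatorname{cost}_2(\mathbf 0)=lR$. Any two inputs differ in at most $l$ markers of each segment, so (2) gives $\operatorname{opt}_K\le\operatorname{cost}_K(y_1)\le l^2KR$.

Suppose first that $x$ is non-constant in at least $(1-1/l)R$ segments. By (9),

$$\operatorname{cost}_2(x)\ge lR+(l-2)(1-1/l)R\ge(2l-3)R\ge\alpha\operatorname{opt}_2+R.$$

Otherwise $x$ is constant in more than $R/l$ segments. In each of these, every input contributes $K^2/4$ through the windows that contain its switch. Hence

$$\operatorname{cost}_K(x)\ge RK^2/4=4l^2KR\ge\alpha\operatorname{opt}_K+R.$$

The claim follows with $c=1/(2K+l)$. ∎

Finally, the summation over window positions in the $k$-Hamming distance is essential. Consider the inputs $e_{t+1},\dots,e_{t+l}$ with $t=\lfloor n/2\rfloor$ and $l=\lfloor\sqrt n\rfloor$. On the interval $[1,n]$, a constant string costs $\Omega(ln)$, while $e_t$ costs at most $l^2$. A non-constant string costs at least $l-1$ on the two markers around any of its switches, while $\mathbf 0$ costs at most 1 there. So no reconstruction is within a factor $o(\sqrt n)$ of optimal on each interval separately.

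## 5 Conclusions

The $k$-Hamming distances can favor very different consensus haplotypes, but one reconstruction is always within a constant factor of optimal for all of them. For a fixed number of haplotypers it can be computed in nearly linear time, and it tolerates a different minority of failing methods at each scale. Voting and selection, which differ by at most a factor 2 for a single distance, differ by $\Theta(\min\{l,\log n\})$ in the worst case when all window lengths count.

With an additive term, the best simultaneous factor is 2. Without one, we have shown only that it lies between $1+\sqrt2$ and $2\cdot10^4$. The upper bound was not optimized and is too large to serve as a practical guarantee, and we have not evaluated the algorithms on genotype data. It remains open to determine the exact constant, and to decide whether the additive term in Proposition 8 can be reduced to $O_\varepsilon(lk^2)$.

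## References

[ACR+21] Z. Al Bkhetan, G. Chana, K. Ramamohanarao, K. Verspoor and B. Goudey. Evaluation of consensus strategies for haplotype phasing. *Briefings in Bioinformatics* 22(4):bbaa280, 2021.

[AZK+19] Z. Al Bkhetan, J. Zobel, A. Kowalczyk, K. Verspoor and B. Goudey. Exploring effective approaches for haplotype block phasing. *BMC Bioinformatics* 20:540, 2019.

[BB22] B. L. Browning and S. R. Browning. Genotype error biases trio-based estimates of haplotype phase accuracy. *American Journal of Human Genetics* 109(6), 2022.

[BK91] Yu. A. Brudnyi and N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces, Volume I.* North-Holland, 1991.

[BL76] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.

[GM18] S. Garg and T. Mömke. A QPTAS for Gapless MEC. arXiv:1804.10930, 2018.

[HJA22] Y. Han, C. Jerrett and E. Anshelevich. Optimizing multiple simultaneous objectives for voting and facility location. arXiv:2212.03467, 2022.

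[KLLM07] M. Kääriäinen, N. Landwehr, S. Lappalainen and T. Mielikäinen. Combining haplotypers. Report C-2007-57, University of Helsinki. arXiv:0710.5116, 2007.

[KS09] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In *Proceedings of STOC*, 2009. arXiv:0811.3244.

[RV08] R. M. Roth and K. Viswanathan. On the hardness of decoding the Gale–Berlekamp code. *IEEE Transactions on Information Theory* 54(3), 2008.

[SVB19] A. Sankararaman, H. Vikalo and F. Baccelli. ComHapDet: a spatial community detection algorithm for haplotype assembly. arXiv:1911.12285, 2019.
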